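# Approximation Below Factor 2 for Unrelated Parallel Machines with Few Jobs per Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of assigning $n$ jobs to $m$ unrelated machines so as to minimize the makespan. Lenstra, Shmoys, and Tardos gave a polynomial 2-approximation algorithm. Under the Almost-Exponential Time Hypothesis, the constant 2 cannot be lowered in polynomial time for unrestricted instances.

Our main result lowers it whenever some optimal schedule puts a bounded number of jobs on each machine. If that number is at most $k$, where $k\ge2$, our polynomial algorithm has ratio $2-\frac12(2k)^{-(k-1)}$, whatever the processing times and the number of machines. A constant below 2 also follows when the finite processing times on each machine are within a bounded factor of one another. For unrestricted instances and every $\eta>0$, we obtain a constant below 2 in time $2^{\eta(m+n)}$ times a polynomial. All of these results come from a rounding theorem for the assignment linear program strengthened by explicit inequalities.

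We also show that the configuration linear program cannot do substantially better: with at most $k$ jobs per configuration, its integrality gap is $2-k^{-\Theta(k)}$.

## 1. Introduction

There are $m$ machines and $n$ jobs. Job $j$ takes time $p_{ij}$ on machine $i$, where $p_{ij}$ is a positive integer or $\infty$, and every job has a finite time on some machine. A schedule assigns each job to one machine. The load of a machine is the total time of its jobs, and the makespan is the largest load. We write $\mathrm{OPT}$ for the minimum makespan.

Lenstra, Shmoys, and Tardos [1987] showed how to find a schedule of makespan at most $2\,\mathrm{OPT}$ in polynomial time, and proved that any ratio below $3/2$ is NP-hard to achieve. Shmoys and Tardos [1993] extended the algorithm to assignment costs. Shchepin and Vakhania [2005] reduced the ratio to $2-1/m$. Recently, Azar, Panigrahi, and Vardi [2026] proved that, under the Almost-Exponential Time Hypothesis, no polynomial algorithm achieves any constant ratio below 2, even with only two distinct finite processing times. For that two-value case, Bamas, Lindermayr, Megow, Rohwedder, and Schlöter [2024] had obtained the ratio $2-n^{-\delta}$ for every fixed $\delta>0$. A polynomial algorithm with a constant ratio below 2 must therefore be expected to need some restriction on the instance.

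One line of work assumes that a job takes the same time on every machine that can process it. Ebenlendr, Krčál, and Sgall [2014] gave a polynomial $7/4$-approximation when, in addition, each job has at most two such machines. Without the additional assumption, Svensson [2012] showed how to estimate the optimum within a factor below 2, and Jansen and Rohwedder [2020] achieved such a factor constructively in quasi-polynomial time.

The closest earlier work is that of Verschae and Wiese [2014], who keep the machines unrelated. They obtain the ratio $2-g/p_{\max}$, where $g$ is the greatest common divisor of the finite processing times and $p_{\max}$ is the largest. They also go below 2 when all finite times are within a small explicit factor of one another. Their first bound depends on the arithmetic of the input, and an arbitrarily small relative perturbation of the times can bring it arbitrarily close to 2. They further show that the configuration linear program has integrality gap 2, using instances in which the number of jobs on a machine grows without bound.

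We show that a bound on this number is enough by itself. Call a schedule *$k$-bounded* if it gives every machine at most $k$ jobs. Suppose that each machine has at most $d$ distinct finite processing times; these may differ from machine to machine, and $d=n$ is always a valid choice. For $k\ge2$, put

$$Q(k,d)=(2k)^{\min\{k-1,\,d\}},\qquad \varepsilon(k,d)=\frac1{2\,Q(k,d)} .$$

We give one polynomial algorithm which, without knowing $k$, has ratio $2-\varepsilon(k,d)$ on every instance that has a $k$-bounded optimal schedule (Theorem 2). For fixed $k$, this is a constant below 2 with no assumption on the processing times. We know of no earlier result of this kind for general $k$. The guarantee extends to assignment costs (Theorem 3). It also yields a constant below 2 for every fixed bound on the ratio between the finite times of a machine (Theorem 6).

For unrestricted instances we do not improve the ratio attainable in polynomial time, and our bound is better than $2-1/m$ only when $2Q(k,d)<m$. What we obtain for such instances is a trade-off: the constant 2 can be beaten in exponential time whose exponent is an arbitrarily small multiple of $m+n$ (Theorem 4).

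The improvement $\varepsilon(k,d)$ is very small. Theorem 5 shows that its order is correct, up to a constant factor in the exponent, for any analysis that compares a schedule with the configuration linear program.

The rounding step that we use is the slot construction of Shmoys and Tardos [1993]. Our inequalities are rounding cuts in the tradition of Chvátal [1973], closely related to the dual feasible functions of Fekete and Schepers [2001]. The use of simultaneous Diophantine approximation to replace numbers by small integers is familiar from Frank and Tardos [1987]. Our contribution is to combine these tools. The slot construction satisfies a *strict* inequality for all monotone weightings of the jobs at once. For integer weights, strictness saves a whole unit. A suitable weighting, chosen only in the analysis and after the rounding, turns this unit into saved processing time.

## 2. A Rounding Theorem

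Give machine $i$ a positive integer deadline $T_i$. Let $E$ be a set of machine–job pairs with finite processing times, and let $S$ be a set of machines. Fix $k\ge2$, and write $Q=Q(k,d)$ and $\varepsilon=\varepsilon(k,d)$. Note that $\varepsilon\le1/8$. The following linear program has a variable $x_{ij}\ge0$ for each $(i,j)\in E$, and all its sums are restricted to $E$:

$$
\begin{aligned}
\sum_i x_{ij}&=1 &&\text{for every job } j, &&(1)\\
\sum_j p_{ij}x_{ij}&\le T_i &&\text{for every machine } i, &&(2)\\
\sum_j x_{ij}&\le k &&\text{for } i\in S, &&(3)\\
\sum_j \Big\lfloor \frac{q\,p_{ij}}{T_i}+\frac1{2k}\Big\rfloor x_{ij}&\le q &&\text{for } i\in S,\ q=1,\dots,Q. &&(4)
\end{aligned}
$$

We call this program (LP). Constraints (1) and (2) are those of Lenstra, Shmoys, and Tardos.

Consider a schedule that uses only pairs in $E$, meets all deadlines, and gives each machine in $S$ at most $k$ jobs. Its incidence vector satisfies (LP). Only (4) needs checking: its left side is an integer that is at most $q+k/(2k)=q+\frac12$.

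**THEOREM 1 (ROUNDING THEOREM).** *Let $x$ be a rational feasible solution of (LP), and let $c_{ij}$ be rational costs. In polynomial time, $x$ can be rounded to a schedule that uses only pairs with $x_{ij}>0$, has cost at most $\sum c_{ij}x_{ij}$, and has the following properties. Suppose that machine $i$ receives $r\ge1$ jobs, with processing times $a_1\ge\dots\ge a_r$.*

*(a) For every nonnegative nondecreasing function $w$ with $w(a_1)>0$,*
$$w(a_2)+\dots+w(a_r)<\sum_j w(p_{ij})\,x_{ij}.$$
*In particular, $a_2+\dots+a_r<T_i$.*

*(b) If $i\in S$, then $r\le k$ and $a_2+\dots+a_r\le(1-\varepsilon)T_i$.*

If all pairs in $E$ have $p_{ij}\le t$, the original rounding theorem bounds the load of machine $i$ by $T_i+t$. For $i\in S$, part (b) replaces this by $T_i+t-\varepsilon T_i$.

*Proof.* For each machine $i$, let $X_i=\sum_jx_{ij}$. List the jobs with $x_{ij}>0$ in nonincreasing order of $p_{ij}$. In that order, give them consecutive intervals of lengths $x_{ij}$, so that the intervals partition $(0,X_i]$. The *slots* of machine $i$ are the unit intervals $(s-1,s]$ for $s=1,\dots,\lceil X_i\rceil$.

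Join job $j$ to a slot of machine $i$ if its interval meets the slot in a set of positive length. Give this edge the cost $c_{ij}$. The lengths of the intersections form a fractional matching in which every job has total weight 1 and every slot has total weight at most 1. Its cost is $\sum c_{ij}x_{ij}$. Since the graph is bipartite, we can find in polynomial time an integral matching that covers all jobs and costs no more. This matching is our schedule.

Fix a machine $i$ that receives $r\ge1$ jobs, and let $s_1<\dots<s_r$ be the indices of its matched slots. For each $l$, choose a point $u_l\in(s_l-1,s_l)$ in the interval of the job matched to slot $s_l$. The points $u_l$ increase, so the processing times of these jobs are $a_1,\dots,a_r$ in this order. Moreover,
$$u_l>l-1\qquad(l=1,\dots,r).$$

To prove (a), define $f$ on $(0,X_i]$ by setting $f(u)=w(p_{ij})$ on the interval of job $j$. Then $f$ is nonincreasing, $f(u_l)=w(a_l)$, and the integral of $f$ is $\sum_jw(p_{ij})x_{ij}$.

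For $0\le y<w(a_1)$, let $L(y)\ge1$ be the number of indices $l$ with $w(a_l)>y$. The set $\{u:f(u)>y\}$ contains $(0,u_{L(y)}]$, so its length is strictly greater than $L(y)-1$. Integrating over $y$, we obtain
$$\sum_jw(p_{ij})x_{ij}\;>\;\int_0^{w(a_1)}\big(L(y)-1\big)\,dy\;=\;w(a_2)+\dots+w(a_r).$$
The last assertion of (a) follows by taking $w(p)=p$ and using (2).

Now let $i\in S$. By (3), the machine has at most $k$ slots, so $r\le k$. If $r=1$ there is nothing more to prove, so assume $r\ge2$. For $q=1,\dots,Q$, let
$$w_q(p)=\Big\lfloor \frac{qp}{T_i}+\frac1{2k}\Big\rfloor .$$
We claim that
$$w_q(a_2)+\dots+w_q(a_r)\le q-1\qquad(q=1,\dots,Q).\tag{5}$$
If $w_q(a_1)=0$, the left side is zero. Otherwise, (a) and (4) show that it is an integer strictly smaller than $q$. This proves the claim.

It remains to choose $q$. Let $\alpha_1,\dots,\alpha_e$ be the distinct numbers among $a_2/T_i,\dots,a_r/T_i$. Then $e\le\min\{k-1,d\}$. Divide $[0,1)^e$ into $(2k)^e\le Q$ half-open cubes of side $1/(2k)$. Among the $Q+1$ points
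$$(s\alpha_1,\dots,s\alpha_e)\bmod 1,\qquad s=0,\dots,Q,$$
two lie in the same cube. This is Dirichlet's argument. The difference of their indices is an integer $q$ with $1\le q\le Q$ for which there are integers $z_2,\dots,z_r$ satisfying
$$\Big|\frac{q\,a_l}{T_i}-z_l\Big|<\frac1{2k}\qquad(l=2,\dots,r).$$

It follows that $w_q(a_l)\ge z_l$, and hence that $q\,a_l/T_i<w_q(a_l)+1/(2k)$. Summing over $l$ and applying (5) gives
$$\frac q{T_i}\,(a_2+\dots+a_r)\;<\;q-1+\frac{k-1}{2k}\;<\;q-\frac12 .$$
Therefore $a_2+\dots+a_r<\big(1-\frac1{2q}\big)T_i\le(1-\varepsilon)T_i$. □

It may help to see why the usual counting inequalities do not suffice. A machine with deadline $T$ holds at most $l-1$ jobs longer than $T/l$. If these inequalities are imposed on $x$, part (a) gives $a_l\le T/l$. This proves a saving for $k=2$ and $k=3$. It proves none for $k\ge4$, since $\frac12+\frac13+\frac14>1$. The family (4) contains, for every possible outcome of the rounding, an inequality suited to the jobs that the machine has received.

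## 3. Approximation Algorithms

Following Lenstra, Shmoys, and Tardos, we first solve a relaxed decision problem and then apply binary search. For a positive integer $T$, let $S(T)$ be the set of machines $i$ for which some job has $T/2<p_{ij}\le T$.

**LEMMA 1.** *Given $T$ and $k\ge2$, one can do one of the following in time polynomial in the input size and $Q(k,d)$:*

*(i) find a schedule of makespan at most $(2-\varepsilon(k,d))T$; or*

*(ii) correctly report that no schedule of makespan at most $T$ gives at most $k$ jobs to every machine in $S(T)$.*

*Proof.* Solve (LP) with $T_i=T$ for all $i$, with $E=\{(i,j):p_{ij}\le T\}$, and with $S=S(T)$. If it is infeasible, report (ii). Otherwise, apply Theorem 1. A machine in $S(T)$ receives load at most $T+(1-\varepsilon)T$. On any other machine the longest job takes at most $T/2$, so the load is at most $3T/2\le(2-\varepsilon)T$. □

Let $\mathrm{OPT}_k$ be the minimum makespan of a $k$-bounded schedule, with $\mathrm{OPT}_k=\infty$ if there is no such schedule. Thus $\mathrm{OPT}_k\ge\mathrm{OPT}$, with equality precisely when some optimal schedule is $k$-bounded.

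**THEOREM 2.** *There is a deterministic polynomial algorithm whose schedule has makespan at most*
$$\big(2-\varepsilon(k,d)\big)\,\mathrm{OPT}_k$$
*for all $k\ge2$ simultaneously. In particular, if some optimal schedule gives every machine at most $k$ jobs, where $k\ge2$, then the algorithm has ratio at most*
$$2-\frac1{2\,(2k)^{k-1}} .$$

*Proof.* Compute the smallest valid $d$ from the input. First fix a $k$ with $Q(k,d)\le m$. We maintain integers $l\le u$ and a schedule such that $l\le\mathrm{OPT}_k$ and the schedule has makespan at most $(2-\varepsilon)u$. Initially $l=1$, the schedule puts every job on a machine where it is fastest, and $u$ is the makespan of that schedule.

While $l<u$, apply Lemma 1 with $T=\lfloor(l+u)/2\rfloor$. In case (i), keep the new schedule and set $u=T$. In case (ii), we know that $\mathrm{OPT}_k>T$, and we set $l=T+1$. After polynomially many steps we have $u=l\le\mathrm{OPT}_k$, so the schedule meets the bound for this $k$. Each step takes polynomial time because $Q(k,d)\le m$.

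Do this for every $k\ge2$ with $Q(k,d)\le m$. There are at most $m/2$ such values. In addition, run the polynomial algorithm of Shchepin and Vakhania [2005], which returns a schedule of makespan at most $(2-1/m)\mathrm{OPT}$. If $Q(k,d)>m$, then $\varepsilon(k,d)<1/m$, so that schedule meets the bound for $k$. Output the best of all the schedules found. □

The rounding preserves both costs and cardinalities. This lets us improve the factor 2 in the theorem of Shmoys and Tardos [1993] when the number of jobs per machine is limited.

**THEOREM 3.** *Suppose that assigning job $j$ to machine $i$ costs $c_{ij}$, and that some $k$-bounded schedule has makespan at most $T$ and cost at most $C$. Given the integers $T$ and $k\ge2$, one can find a $k$-bounded schedule of makespan at most $(2-\varepsilon(k,d))T$ and cost at most $C$. The running time is polynomial in the input size and $Q(k,d)$.*

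*Proof.* Take $T_i=T$ and $E=\{(i,j):p_{ij}\le T\}$, and let $S$ contain all machines. Minimize $\sum c_{ij}x_{ij}$ over (LP). The minimum is at most $C$. Apply Theorem 1. □

We now remove all restrictions on the instance, at the price of exponential running time. The point is that few machines can hold many jobs, and for each of these it suffices to guess a single bit.

**THEOREM 4.** *For every fixed $k\ge2$, there is an algorithm for arbitrary instances with ratio at most $2-\frac12(2k)^{-(k-1)}$ whose running time is $(2\mathrm{e}k)^{(m+n)/k}$ times a polynomial in the input size. Here $\mathrm e$ is the base of the natural logarithm. Hence, for every $\eta>0$, some constant ratio below 2 can be achieved in time $2^{\eta(m+n)}$ times a polynomial.*

*Proof.* We use $Q=(2k)^{k-1}$ and $\varepsilon=1/(2Q)$, which is the case $d\ge k-1$ of Theorem 1. Given $T$, enumerate all pairs $(A,B)$ of disjoint sets of machines with $|A|+|B|\le n/k$. Writing $M=m+n$, the number of pairs is at most
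$$2^{M/k}\sum_{s\le M/k}\binom Ms\le(2\mathrm ek)^{M/k}.$$

For each pair, form (LP) with $T_i=T$, with $S$ the set of machines outside $A\cup B$, and with
$$E=\{(i,j):p_{ij}\le T\}\setminus\{(i,j):i\in A,\ p_{ij}>2T/3\}.$$
For each $i\in B$, add the two inequalities
$$\sum_{j:\,p_{ij}>T/3}x_{ij}\le1,\qquad \sum_j\min\{p_{ij},T/3\}\,x_{ij}\le 2T/3.\tag{6}$$

Suppose that a schedule of makespan at most $T$ exists. At most $n/k$ machines receive more than $k$ jobs in it. Put such a machine in $B$ if it has a job longer than $2T/3$, and in $A$ otherwise. On a machine in $B$, the remaining jobs have total length less than $T/3$, so (6) holds. Thus one of our linear programs is feasible.

Conversely, take a feasible solution of any of these programs and round it by Theorem 1. Machines in $S$ have load at most $(2-\varepsilon)T$. Machines in $A$ have load at most $2T/3+T$.

Consider a machine in $B$ with jobs of lengths $a_1\ge\dots\ge a_r$. If $a_1>T/3$, apply part (a) to the indicator function of $\{p>T/3\}$. By the first inequality of (6), fewer than one of $a_2,\dots,a_r$ exceeds $T/3$. So in every case $a_2,\dots,a_r\le T/3$. Now apply part (a) to $w(p)=\min\{p,T/3\}$. By the second inequality of (6), $a_2+\dots+a_r<2T/3$. The load is therefore at most $5T/3$.

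Since $5/3\le2-\varepsilon$, we either find a schedule of makespan at most $(2-\varepsilon)T$ or learn that $\mathrm{OPT}>T$. Binary search, as in Theorem 2, gives the first assertion. The second follows because $\log_2(2\mathrm ek)/k$ tends to zero. □

## 4. Limits to Approximation by Configurations

It is natural to ask whether a better choice of inequalities would give a saving that is polynomial in $1/k$. We show that no inequalities valid for the feasible job sets of a single machine can do so.

A *configuration* of machine $i$ for the deadline $T$ is a set of jobs of total length at most $T$ on that machine. The *configuration linear program* [Bansal and Sviridenko 2006] asks for a probability distribution on the configurations of each machine such that every job is chosen an expected total of exactly one time. The *$k$-configuration program* allows only configurations with at most $k$ jobs. Let $T^*_k$ be the least deadline for which it is feasible.

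The construction below forces a supporting hyperplane to have geometrically spaced coefficients. This device is familiar from lower bounds on the weights of threshold functions [Håstad 1994].

**THEOREM 5.** *Let $B\ge2$ and $h\ge1$ be integers, and let $k=B+2h+2$. There are an instance and an integer $T>B^h$ such that the $k$-configuration program is feasible for the deadline $T$, while*
$$\mathrm{OPT}=\mathrm{OPT}_k=2T-1.$$
*Each machine has at most $2h+2$ distinct finite processing times, and all finite times are within a factor $2k$ of one another.*

*Proof.* Put $a=B^h$. There are $2h+1$ classes of jobs, indexed by $0,\pm1,\dots,\pm h$. Class 0 has length $a$. For $1\le s\le h$ and $\sigma=\pm1$, class $\sigma s$ has length $a+\sigma B^{h-s}$.

Let $\nu$ be the multiset consisting of $B+1$ jobs of class 0 and one job of every other class. We identify multisets with their vectors of class counts. The multiset $\nu$ has $k-1$ jobs and total length $(k-1)a$. Set
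$$T=(k-1)a+1.$$

Let $\mathcal V$ consist of the multisets obtained from $\nu$ by exactly one of the following exchanges, where $\sigma=\pm1$.

1. For $1\le s\le h$, replace two jobs of class 0 by one job of class $s$ and one of class $-s$, or do the reverse.
2. For $1\le s<h$, replace the job of class $\sigma s$ and $B-1$ jobs of class 0 by $B$ jobs of class $\sigma(s+1)$.
3. Replace $B+\sigma$ jobs of class 0 by $B$ jobs of class $\sigma$.
4. Replace one job of class 0 by one job of class $h$.

Exchanges 1, 2, and 3 preserve the total length, and exchange 4 raises it by 1. No exchange raises the number of jobs by more than 1. Hence every member of $\mathcal V$ has total length at most $T$ and at most $k$ jobs. It also has at most $B+3$ jobs of any one class.

We claim that some convex combination $z$ of $\mathcal V$ is strictly larger than $\nu$ in every coordinate. If not, the separation theorem gives a nonzero vector $w\ge0$ with $w\cdot(v-\nu)\le0$ for all $v\in\mathcal V$.

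Exchange 1 and its reverse give $w_s+w_{-s}=2w_0$. We may therefore write $w_{\sigma s}=w_0+\sigma u_s$. Exchanges 2 and 3 then give
$$\sigma(Bu_{s+1}-u_s)\le0\quad(1\le s<h),\qquad \sigma(Bu_1-w_0)\le0$$
for both signs $\sigma$. Thus $w_0=Bu_1=\dots=B^hu_h$. Exchange 4 gives $u_h\le0$, so $w_0=0$. Since $w_s+w_{-s}=2w_0$ and $w\ge0$, it follows that $w=0$. This contradiction proves the claim.

Choose an integer $N$ with $(1-1/N)z\ge\nu$. The instance consists of $N$ disjoint gadgets and one further *long job*. Each gadget has one *main machine*. For each class $c$, it has $B+3$ jobs of that class and $B+3-\nu_c$ *helper machines*. A job of class $c$ takes its class length on the main machine of its gadget, and it takes time $T$ on the helpers of class $c$ in that gadget. The long job takes time $T$ on every main machine. All other times are infinite.

We next describe a solution of the $k$-configuration program. Each main machine chooses the long job alone with probability $1/N$. Otherwise, it draws a member of $\mathcal V$ according to the convex combination $z$, and it takes a uniformly random set of its jobs with these class counts. It then discards each chosen job of class $c$ with a fixed probability. This probability is set so that the overall expected number of jobs of class $c$ on the machine is exactly $\nu_c$, which is possible because $(1-1/N)z\ge\nu$. Each helper chooses one uniformly random job of its class and gadget.

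A job of class $c$ is then chosen an expected total of
$$\frac{\nu_c}{B+3}+\frac{B+3-\nu_c}{B+3}=1$$
times. The long job is also chosen once in expectation. So the program is feasible.

In a schedule of makespan less than $2T$, every helper has at most one job. Every main machine must then take at least $\nu_c$ jobs of each class $c$, which gives it load at least $T-1$. One main machine also takes the long job, so $\mathrm{OPT}\ge2T-1$. Equality is attained by giving every helper one job, every main machine the multiset $\nu$, and one main machine the long job as well. This schedule is $k$-bounded.

Finally, a main machine has at most $2h+2$ distinct finite times, and a helper has one. All finite times lie between $a/2$ and $T\le ka$. □

**COROLLARY 1.** *Let $k\ge8$ and $d\ge4$. Consider the instances that have a $k$-bounded schedule of finite makespan and at most $d$ distinct finite times on each machine. The supremum $\gamma(k,d)$ of $\mathrm{OPT}_k/T_k^*$ over these instances satisfies*
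$$2-(k/2)^{-\min\{k,d\}/12}\;\le\;\gamma(k,d)\;\le\;2-\tfrac12(2k)^{-\min\{k-1,d\}} .$$
*Thus $\gamma(k,d)=2-k^{-\Theta(\min\{k,d\})}$.*

*Proof.* Take a solution of the $k$-configuration program for the deadline $T_k^*$. Every configuration satisfies (2), (3), and (4). The marginal probabilities therefore satisfy (LP), with $S$ the set of all machines and $E=\{(i,j):p_{ij}\le T_k^*\}$. Theorem 1 gives the upper bound.

For the lower bound, apply Theorem 5 with
$$h=\min\Big\{\Big\lfloor\frac{k-4}4\Big\rfloor,\Big\lfloor\frac{d-2}2\Big\rfloor\Big\},\qquad B=k-2h-2.$$
Then $2h+2\le d$, $B\ge k/2$, and $h\ge\min\{k,d\}/12$. The ratio for this instance is at least $2-1/T>2-B^{-h}$. □

The instances of Theorem 5 are also feasible for the ordinary configuration program. The theorem limits this relaxation only. It does not exclude a polynomial algorithm with ratio $2-k^{-O(1)}$, and we leave the existence of such an algorithm open.

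## 5. Restricted Processing Times

The hypothesis of Theorem 2 concerns an optimal schedule. We close with a condition that can be read off the input. Say that an instance has *spread* at most $\rho$ if, on each machine separately, the largest finite processing time is at most $\rho$ times the smallest. Times on different machines need not be comparable.

**THEOREM 6.** *For instances of spread at most $\rho$ with at most $d$ distinct finite times on each machine, there is a deterministic polynomial algorithm with ratio at most*
$$2-\tfrac12\,(6\rho)^{-\min\{2\rho,\,d\}} .$$
*The degree of the polynomial does not depend on $\rho$ or $d$.*

*Proof.* Put $k=\lceil2\rho\rceil$. Since $\rho\ge1$, we have $k\ge2$, $2k\le6\rho$, and $k-1\le2\rho$. It therefore suffices to achieve the ratio $2-\varepsilon(k,d)$. If $Q(k,d)>m$, the algorithm of Shchepin and Vakhania does so.

Suppose that $Q(k,d)\le m$, and consider any deadline $T$. A machine in $S(T)$ has a finite time greater than $T/2$, so all its times are greater than $T/(2\rho)$. In a schedule of makespan at most $T$, it has fewer than $2\rho\le k$ jobs. Outcome (ii) of Lemma 1 therefore implies that $\mathrm{OPT}>T$. Binary search, as in Theorem 2, completes the proof. □

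Every fixed spread thus admits a constant ratio below 2, with arbitrarily many distinct processing times. For fixed $d$, the saving is polynomial in $1/\rho$, regardless of the greatest common divisor of the times. The instances of Theorem 5 have spread at most $2k$. Hence, when $d$ is unrestricted, a saving of the form $\rho^{-\Theta(\rho)}$ is the best that can be proved against the configuration linear program.

## References

Y. AZAR, D. PANIGRAHI, O. VARDI (2026). Approximation barriers for directed Steiner tree, Santa Claus, and unrelated machine makespan. arXiv:2612.30711.

É. BAMAS, A. LINDERMAYR, N. MEGOW, L. ROHWEDDER, J. SCHLÖTER (2024). Santa Claus meets makespan and matroids: algorithms and reductions. *Proc. 35th ACM-SIAM Symp. Discrete Algorithms*; arXiv:2307.08453.

N. BANSAL, M. SVIRIDENKO (2006). The Santa Claus problem. *Proc. 38th ACM Symp. Theory of Computing*, 31–40.

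V. CHVÁTAL (1973). Edmonds polytopes and a hierarchy of combinatorial problems. *Discrete Math. 4*, 305–337.

T. EBENLENDR, M. KRČÁL, J. SGALL (2014). Graph balancing: a special case of scheduling unrelated parallel machines. *Algorithmica 68*, 62–80.

S.P. FEKETE, J. SCHEPERS (2001). New classes of fast lower bounds for bin packing problems. *Math. Programming 91*, 11–31.

A. FRANK, É. TARDOS (1987). An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica 7*, 49–65.

J. HÅSTAD (1994). On the size of weights for threshold gates. *SIAM J. Discrete Math. 7*, 484–492.

K. JANSEN, L. ROHWEDDER (2020). A quasi-polynomial approximation for the restricted assignment problem. *SIAM J. Comput. 49*, 1083–1108.

J.K. LENSTRA, D.B. SHMOYS, É. TARDOS (1987). Approximation algorithms for scheduling unrelated parallel machines. *Proc. 28th IEEE Symp. Foundations of Computer Science*, 217–224. Journal version: *Math. Programming 46* (1990), 259–271.

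E.V. SHCHEPIN, N. VAKHANIA (2005). An optimal rounding gives a better approximation for scheduling unrelated machines. *Oper. Res. Lett. 33*, 127–133.

D.B. SHMOYS, É. TARDOS (1993). An approximation algorithm for the generalized assignment problem. *Math. Programming 62*, 461–474.

O. SVENSSON (2012). Santa Claus schedules jobs on unrelated machines. *SIAM J. Comput. 41*, 1318–1341.

J. VERSCHAE, A. WIESE (2014). On the configuration-LP for scheduling on unrelated machines. *J. Scheduling 17*, 371–383; arXiv:1011.4957.
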